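\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ln}{\mathcal L_n}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Kantorovich--Kernel Neural Operators:\\
Quantitative Convergence by a Single Subdivision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the main theorem of T.-X.~He on Kantorovich--kernel neural operators, the estimate $\sup_K|\Ln f-f|\le C\,\omega(f,1/n)$. The proof is one telescoping sum and one integration. It needs no lemma on the modulus of continuity, no distinction of cases, and no Cauchy--Schwarz inequality. It gives the smaller modulus $\omega(f,1/n^2)$ and an explicit constant. We also include a proof of the density theorem, show that three later statements of He's paper fail as formulated, and compare our argument with those of Popoviciu and of Shisha and Mond.
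\end{abstract}

\section{Introduction}

A positive linear operator that preserves constants is close to the identity when its second central moment is small. This principle underlies Korovkin's theorem \cite{Korovkin}, and moment conditions play a similar role for the multivariate smoothing operators of Chui, He, and Hsu \cite{Chui1,Chui2}.

Motivated by these operators and by the deep Kantorovich networks of Sharma and Singh \cite{SharmaSingh}, He \cite{He} introduced the {\it Kantorovich--Kernel Neural Operators (KKNO)} $\Ln$. The result presented there as the main theorem, \cite[Theorem 4.1]{He}, says that for each compact $K\subset\R^d$,
\begin{equation}\label{eq:He}
\sup_{x\in K}|\Ln f(x)-f(x)|\le C\,\omega(f,1/n)
\qquad (f\in C_b(\R^d),\ n\ge1),
\end{equation}
with $C$ depending only on $K$ and the kernel moments. Its qualitative companion is the main density theorem, \cite[Theorem 3.1]{He}.

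The simplest earlier proofs of such estimates that we know are classical. They first establish the {\it dilation inequality}
\begin{equation}\label{eq:dilation}
\omega(f,\lambda\delta)\le(1+\lambda)\,\omega(f,\delta).
\end{equation}
This bound is linear in the displacement, whereas the hypothesis controls its square, so a second argument is needed to pass from one to the other. Popoviciu's method for Bernstein polynomials \cite{Popoviciu} uses the Cauchy--Schwarz inequality. Shisha and Mond \cite{ShishaMond} treat short and long displacements separately; see \cite[Lemma 2]{GalNiculescu} for a recent account. Their method was carried over to several variables by Censor \cite{Censor}, and Gonska \cite{Gonska} treats metric spaces and the alternative approach by smoothing.

Our observation is that both \eqref{eq:dilation} and the second argument can be dropped. We cut a segment into a number of pieces determined by the {\it square} of its length, and the triangle inequality then gives the quadratic bound at once. That bound is due to Shisha and Mond, and subdividing a segment is a standard device. What we contribute is this shorter derivation. The classical proofs are already short, so the saving is modest; it is described precisely in the last section.

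Section 2 recalls the operators. Section 3 treats density. Section 4 proves the main theorem, using nothing but the definitions. Section 5 draws consequences for the asymptotic and inverse statements of \cite{He}, and Section 6 compares the proofs.

\section{Kantorovich--Kernel Neural Operators (KKNO)}

We use the definitions of \cite{He}. Throughout, $|\cdot|$ is the Euclidean norm and $C_b(\R^d)$ is the space of bounded continuous functions, with the supremum norm $\|\cdot\|_\infty$.

\begin{definition}
Measurable kernels $K_n:\R^d\times\R^d\to[0,\infty)$, $n\ge1$, are {\it admissible} if there are bounded continuous functions $a_i$ and $b_{ij}$ such that, for all $x$ and $n$,
\begin{align}
\int_{\R^d}K_n(x,u)\,du&=1,\tag{K1}\\
\int_{\R^d}u_iK_n(x,u)\,du&=\frac{a_i(x)}{n},\tag{K2}\\
\int_{\R^d}u_iu_jK_n(x,u)\,du&=\frac{b_{ij}(x)}{n^2}.\tag{K3}
\end{align}
The associated KKNO is
\[
\Ln f(x)=\int_{\R^d}f\Big(x-\frac un\Big)K_n(x,u)\,du .
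\]
\end{definition}

We denote the mean square displacement by
\[
\sigma_n^2(x)=\int_{\R^d}\Big|\frac un\Big|^2K_n(x,u)\,du .
\]
For an admissible kernel, (K3) gives $\sigma_n^2(x)=n^{-4}\tr b(x)$. Given a nonempty compact set $K$, we put
\[
\beta=\sup_{x\in K}\tr b(x)<\infty .
\]

\begin{example}\label{ex:kernels}
(i) (Cell kernel) The kernel $K_n(x,u)=n^d\,\mathbf 1_{[-1/(2n),\,1/(2n)]^d}(u)$ is admissible, with $a=0$ and $b_{ij}=\delta_{ij}/12$. These are the moments listed for the cell kernel in \cite[Section 2]{He}. We use one centered cell because the sum over all cells printed there has mass $n^d$.

(ii) (Gaussian kernel) Let $K_n(x,\cdot)$ be the centered Gaussian density with a fixed covariance matrix $A^{-1}$. This example from \cite{He} satisfies (K1) but not (K3), since $\sigma_n^2=n^{-2}\tr A^{-1}$. We will state the main theorem so that it covers this normalization too.
\end{example}

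\section{Density of Kantorovich--Kernel Neural Operators}

Since $\Ln f$ uses values of $f$ outside $K$, a function in $C(K)$ must first be extended. Tietze's theorem provides an extension in $C_b(\R^d)$, and any such extension will do. The argument here is the usual one of Korovkin \cite{Korovkin}. It is included for completeness and is not used in Section 4.

\begin{theorem}[Density theorem]\label{thm:density}
Let $K_n$ be admissible, let $K\subset\R^d$ be compact, and let $f\in C_b(\R^d)$. Then $\Ln f\to f$ uniformly on $K$.
\end{theorem}

\begin{proof}
Let $\varepsilon_n=\sup\{|f(x-h)-f(x)|:x\in K,\ |h|\le1/n\}$. Then $\varepsilon_n\to0$, because $f$ is uniformly continuous on the closed $1$-neighborhood of $K$. For $x\in K$ and $u\in\R^d$,
\[
|f(x-u/n)-f(x)|\le\varepsilon_n+2\|f\|_\infty|u|^2,
\]
since the first term suffices when $|u|\le1$ and the second when $|u|>1$. Integrating against $K_n(x,u)\,du$ gives $|\Ln f(x)-f(x)|\le\varepsilon_n+2\|f\|_\infty\beta/n^2$.
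\end{proof}

\begin{remark}
This also gives the conclusion of the Korovkin-type theorem \cite[Theorem 7.1]{He}, without its hypotheses on test functions and differentiability. Some condition on the extension is necessary. If $f=1$ on $K=[0,1]$ is extended by zero, the cell kernel gives $\Ln f(0)=1/2$ for every $n$.
\end{remark}

\section{Quantitative Convergence}

As in \cite{He}, the modulus of continuity is
\[
\omega(f,\delta)=\sup\{|f(x)-f(y)|:x,y\in\R^d,\ |x-y|\le\delta\}.
\]

\begin{theorem}[Quantitative convergence]\label{thm:main}
Let $f\in C_b(\R^d)$, and let $K_n\ge0$ satisfy {\rm(K1)} and have finite second moments. Then for all $x\in\R^d$, $n\ge1$, and $\delta>0$,
\begin{equation}\label{eq:pointwise}
|\Ln f(x)-f(x)|\le\Big(1+\frac{\sigma_n^2(x)}{\delta^2}\Big)\,\omega(f,\delta).
\end{equation}
In particular, if $K_n$ is admissible and $K$ is compact, then for all $n\ge1$,
\begin{equation}\label{eq:main}
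\sup_{x\in K}|\Ln f(x)-f(x)|\le(1+\beta)\,\omega\Big(f,\frac1{n^2}\Big)\le(1+\beta)\,\omega\Big(f,\frac1n\Big).
\end{equation}
\end{theorem}

\begin{proof}
Given $h\in\R^d$, let $m=1+\lfloor|h|^2/\delta^2\rfloor$. Then $|h/m|^2\le|h|^2/m\le\delta^2$, so
\[
|f(x-h)-f(x)|
\le\sum_{k=1}^m\Big|f\Big(x-\frac km\,h\Big)-f\Big(x-\frac{k-1}m\,h\Big)\Big|
\le m\,\omega(f,\delta)
\le\Big(1+\frac{|h|^2}{\delta^2}\Big)\,\omega(f,\delta).
\]
Put $h=u/n$ and integrate the two ends against the probability measure $K_n(x,u)\,du$. This gives \eqref{eq:pointwise}. For \eqref{eq:main}, take $\delta=n^{-2}$, so that $\sigma_n^2(x)/\delta^2=\tr b(x)$ by (K3).
\end{proof}

Thus \eqref{eq:He} holds with $C=1+\beta$. Condition (K2) was not used. The next two examples give explicit constants and show that \eqref{eq:main} cannot be improved in general.

\begin{example}\label{ex:constants}
For the Gaussian kernel, \eqref{eq:pointwise} with $\delta=1/n$ gives
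\[
\|\Ln f-f\|_\infty\le(1+\tr A^{-1})\,\omega(f,1/n).
\]
For the cell kernel, \eqref{eq:main} gives
\[
\|\Ln f-f\|_\infty\le(1+d/12)\,\omega(f,1/n^2).
\]
These imply the bounds of \cite[Examples 4.2 and 4.3]{He}, whose constants are $1+\sum_{i,j}|(A^{-1})_{ij}|$ and $1+d/4$.

The scale $n^{-2}$ cannot be replaced by one of smaller order. For the cell kernel with $d=1$ and $f(x)=\min(|x|,1)$, we have $\Ln f(0)-f(0)=1/(4n^2)$, while $\omega(f,\delta)\le\delta$.
\end{example}

\begin{example}
For $0<\beta\le1$, the factor $1+\beta$ in the first inequality of \eqref{eq:main} is the best one that depends only on $\beta$. We use the customary staircase function; see \cite{Anastassiou} for a systematic study of sharp inequalities of this kind.

Let $d=1$, $K=\{0\}$, and $0<\varepsilon<1/2$. Take the admissible kernel $K_n(x,u)=n\,p(nu)$, where
\[
p=\frac{1-q}{\varepsilon}\,\mathbf 1_{[\varepsilon,2\varepsilon]}+\frac q\varepsilon\,\mathbf 1_{[1+\varepsilon,1+2\varepsilon]}.
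\]
The moment $b=\int v^2p(v)\,dv$ is affine in $q$. It is at most $4\varepsilon^2$ for $q=0$, and it lies in $(1,(1+2\varepsilon)^2)$ for $q=1$. For small $\varepsilon$ we can therefore choose $q\in(0,1)$ with $b=\beta$, and $q\to\beta$ as $\varepsilon\to0$.

Put $r(t)=\min(1,\max(0,t/\varepsilon))$ and $g(t)=r(t)+r(t-1)$. Then $g$ is nondecreasing, and $g(t+1)-g(t)=r(t+1)-r(t-1)\le1$. Fix $n$ and let $f(x)=g(-n^2x)$. Then $\omega(f,n^{-2})\le1$, while
\[
\Ln f(0)-f(0)=\int g(v)p(v)\,dv=1+q\longrightarrow1+\beta\qquad(\varepsilon\to0).
\]
The case $n=1$ shows that $C=1+\beta$ is best possible in \eqref{eq:He} in the same sense.
\end{example}

\section{Asymptotics, Deep Compositions, and the Inverse Statement}

The paper \cite{He} also states a Voronovskaya-type theorem, a PDE limit, and an inverse theorem. We give no proofs of these, because Theorem \ref{thm:main} contradicts them as formulated. Write $\Ln^{(m)}$ for the $m$-fold composition of $\Ln$.

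\begin{corollary}\label{cor:deep}
Let $K_n$ be admissible, let $B=\sup_{\R^d}\tr b$, and let $f$ be bounded and Lipschitz with constant $M$. Then
\[
\|\Ln^{(m)}f-f\|_\infty\le(1+B)M\,\frac m{n^2}.
\]
In particular, $n(\Ln f-f)\to0$ and $\Ln^{(\lfloor nt\rfloor)}f\to f$ uniformly on $\R^d$, for each $t\ge0$.
\end{corollary}

\begin{proof}
The case $m=1$ follows from \eqref{eq:main}. By (K1), $\Ln$ is a contraction on bounded measurable functions, and $\Ln^{(m)}f-f=\sum_{k=0}^{m-1}\Ln^{(k)}(\Ln f-f)$.
\end{proof}

\begin{example}
Take $d=1$, $K=[-1,1]$, and the cell kernel, so that $a=0$ and $b=1/12$.

(i) For $f=\cos$, \cite[Theorem 5.1]{He} asserts that $n(\Ln f-f)\to-\frac1{24}\cos$. By Corollary \ref{cor:deep}, the limit is $0$.

(ii) For the same $f$, \cite[Theorem 6.2]{He} asserts that $F(\cdot,t)=\lim_n\Ln^{(\lfloor nt\rfloor)}f$ solves $\partial_tF=\frac1{24}\partial_x^2F$. By Corollary \ref{cor:deep}, $F(x,t)=\cos x$, which is not a solution.

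(iii) For $f(x)=\min(|x|,1)$, Example \ref{ex:constants} gives $\|\Ln f-f\|_\infty\le\frac{13}{12}n^{-2}$. The hypothesis of \cite[Theorem 8.1]{He} thus holds for every $\alpha\in(0,1]$. Its conclusion $f\in C^{1,\alpha}(K)$ fails, since $f$ is not differentiable at $0$.
\end{example}

\begin{remark}
The correct leading term follows from Taylor's formula and (K1)--(K3). If $f\in C_b^2(\R^d)$ and its Hessian has operator norm at most $H$ everywhere, then
\[
\big|n^2\big(\Ln f(x)-f(x)\big)+a(x)\cdot\nabla f(x)\big|\le\frac{H}{2}\,n^2\sigma_n^2(x)=\frac{H\tr b(x)}{2n^2}.
\]
\end{remark}

\section{Comparison with Classical Proofs}

Written out in full, the two classical proofs begin in the same way. They subdivide a segment to obtain $\omega(f,m\delta)\le m\,\omega(f,\delta)$ for integers $m$. They then round up and use the monotonicity of $\omega$ to obtain \eqref{eq:dilation}, which they apply with $\lambda=|h|/\delta$. Popoviciu's method next integrates, and bounds the first absolute moment by Cauchy--Schwarz. Shisha and Mond use $\lambda\le\lambda^2$ when $\lambda>1$, treat $\lambda\le1$ separately, and then integrate.

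The proof of Theorem \ref{thm:main} rounds $\lambda^2$ in place of $\lambda$. The comparison of a number with its square is then made for a positive integer $m$, for which $m\le m^2$ has no exceptions. The modulus is evaluated at the single argument $\delta$, and the only moment that appears is the one given by (K3). The table lists the steps that lead to an estimate in terms of $\sigma_n(x)$ and $\omega(f,\delta)$.

\begin{center}
{\footnotesize
\begin{tabular}{l|c|c|c}
Step & Popoviciu & Shisha--Mond & Theorem \ref{thm:main}\\
\hline
Rounding and a telescoping sum & Yes & Yes & Yes\\
Dilation inequality \eqref{eq:dilation} & Yes & Yes & No\\
Separate short and long displacements & No & Yes & No\\
First absolute moment and Cauchy--Schwarz & Yes & No & No\\
Integration against the kernel & Yes & Yes & Yes\\
\hline
Resulting factor of $\omega(f,n^{-2})$ & $1+\sqrt\beta$ & $1+\beta$ & $1+\beta$
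\end{tabular}}
\end{center}

As the last row shows, the scale $n^{-2}$ comes from (K3) and is available to all three methods. Popoviciu's factor is the smaller one for $\beta>1$ and the larger one for $0<\beta<1$. Either factor proves \eqref{eq:He} in full.

\end{document}
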